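\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\tc}{\tilde{c}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}
\sloppy
\title{{\bf A reduction of the Path-TSP on Demidenko matrices to perfect matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Path-TSP asks for a shortest Hamiltonian path between two given cities. On symmetric $n\times n$ Demidenko matrices, \c{C}ela, Deineko and Woeginger solved it in $O(n^6)$ time. Their decomposition ends with a search for a minimum-weight triangle, and we ask whether this search is unavoidable.

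We show that it can be avoided. For integer distances of absolute value at most $W$, the problem reduces to $O(\log n)$ minimum-weight perfect matching problems on at most $8n$ vertices each. It can therefore be solved in $O(n^{2.5}\log n\log(nW))$ time. In contrast, finding a shortest tour through three prescribed edges of a Demidenko matrix is at least as hard as finding a minimum-weight triangle.
\end{abstract}

\section{Introduction}
In the travelling salesman problem (TSP) we are given cities $1,\ldots,n$ with a symmetric distance matrix $C=(c_{ij})$, and we look for a shortest round trip through all of them. In the \emph{Path-TSP} the trip has to begin in a given city $s$ and to finish in a given city $t$. Equivalently, we look for a shortest tour through one prescribed edge $\{s,t\}$. Both problems are NP-hard. One of the classical tractable cases is formed by the \emph{Demidenko matrices}, which are the symmetric matrices with
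\begin{equation}\label{eq:demi}
c_{ij}+c_{k\ell}~\le~c_{ik}+c_{j\ell}\qquad\text{whenever } i<j<k<\ell.
\end{equation}

\paragraph{Known results on Demidenko matrices.}
Demidenko \cite{Dem} showed that these matrices have a pyramidal optimal tour, which can be computed in $O(n^2)$ time; see the surveys \cite{BSurv,GLS}. \c{C}ela, Deineko \& Woeginger \cite{CDW2} showed how to find a numbering of the cities that satisfies \eqref{eq:demi}, if there is one.

Paths are more complicated than tours. For points in convex position, which form a special case of \eqref{eq:demi}, the Path-TSP was solved by Garcia \& Tejel \cite{GT}. \c{C}ela, Deineko \& Woeginger \cite{CDW} solved it on all Demidenko matrices. They proved that some optimal path spirals outwards from $s$ and then inwards to $t$. Their dynamic program takes $O(n^5)$ time for $s=1$ and $O(|t-s|\,n^5)$ time in general, and they asked for an improvement to quadratic or at least cubic time. We know of no faster algorithm in the literature.

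\paragraph{A triangle inside the Path-TSP.}
Let $s<t$. By Claim~5.3 of \cite{CDW}, some optimal path first visits all cities below a threshold $p$ and then all the others. The optimal length can therefore be written as
\begin{equation}\label{eq:triangle}
\min\bigl\{F(x,p)+c_{xy}+F'(p,y)\colon\ x<p\le y,\ s<p\le t\bigr\}.
\end{equation}
Here $F(x,p)$ is the length of a shortest path from $s$ to $x$ through $1,\ldots,p-1$, and $F'(p,y)$ is that of a shortest path from $y$ to $t$ through $p,\ldots,n$. Even when both tables are given, \eqref{eq:triangle} asks for a minimum-weight triangle in a tripartite graph. For general weights this problem is equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams \& Williams \cite{VW}). This raises a question that does not seem to have been considered: is the triangle problem really contained in the Path-TSP on Demidenko matrices, or is it only a by-product of the dynamic program?

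\paragraph{Results and organization.}
We show that the triangle search and both tables can be replaced by a few matching computations.

\begin{theorem}\label{th:main}
Let $C$ be an $n\times n$ Demidenko matrix with integer entries of absolute value at most $W\ge1$. For arbitrary $s<t$, the Path-TSP on $C$ reduces in $O(n^2\log n)$ time to at most $4\lceil\log_2n\rceil+5$ minimum-weight perfect matching problems. Each of them has at most $8n$ vertices and integer weights of absolute value $O(n^3W)$. One matching problem suffices if $s=1$ or $t=n$. In particular, the Path-TSP on $C$ can be solved in $O(n^{2.5}\log n\log(nW))$ time.
\end{theorem}

For polynomially bounded distances, this is below the cubic target of \cite{CDW} by a polynomial factor. We also show that the triangle problem does appear when three edges are prescribed instead of one (Theorem~\ref{th:three}).

Several ingredients are borrowed. Forbidden pairs of arcs and the global shape of an optimal path (Lemmas~\ref{le:forb} and~\ref{le:parts}) come from \cite{CDW}. Solving a degree-constrained relaxation and then merging its subtours is the classical patching strategy, and the shortest path recursion behind Definition~\ref{de:closure} is a form of the usual recursion for pyramidal tours; see \cite{BSurv,GLS} for both. Degree constraints are modelled by copies of vertices, as in Tutte \cite{Tutte}. The main work is to exclude, within a matching problem, those subtours that cannot be merged for free.

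Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:structure} derives structural properties of optimal paths. Section~\ref{sec:plans} introduces a relaxation and proves that it is exact. Section~\ref{sec:s1} turns it into a matching problem for $s=1$, and Section~\ref{sec:general} treats arbitrary end cities. Section~\ref{sec:three} deals with three prescribed edges, and Section~\ref{sec:final} lists what remains open.

\section{Notation and preliminaries}\label{sec:def}
\subsection{Paths, edges and regions}
We write $[a,b]$ for $\{a,a+1,\ldots,b\}$ and $c(i,j)$ for $c_{ij}$. Throughout, $n\ge3$ and $s<t$, and the cities $s$ and $t$ are the \emph{terminals}. A \emph{TSP-path} is a Hamiltonian path directed from $s$ to $t$. Its arc $(i,j)$ is \emph{increasing} if $i<j$, and \emph{decreasing} otherwise. Two edges \emph{cross} if they are $\{i,k\}$ and $\{j,\ell\}$ with $i<j<k<\ell$. The cities strictly between the ends of an edge are \emph{interior} to it.

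The cities are divided into five \emph{regions}, some of which may be empty:
\[ A=[1,s-1],\qquad \{s\},\qquad M=[s+1,t-1],\qquad \{t\},\qquad Z=[t+1,n]. \]
An edge is \emph{short} if its ends lie in the same region, and \emph{long} otherwise. A long edge between $A$ and $Z$ is a \emph{through edge}. An index $g$ is a \emph{joint} if $g$ and $g+1$ lie in the same region. The edge $\{g,g+1\}$ is then called the \emph{rail} of $g$, and its length is denoted by $\rho_g$.

\subsection{Matrices and matchings}
A symmetric matrix is an \emph{anti-Robinson matrix} if $c(i',j')\le c(i,j)$ whenever $i\le i'<j'\le j$. Such a matrix clearly satisfies \eqref{eq:demi}. We call it \emph{strict} if equality holds only for $(i',j')=(i,j)$. Transformations similar to the following one are used in \cite{CDW2}.

\begin{observation}\label{ob:strict}
An integer Demidenko matrix with entries bounded by $W$ can be transformed in $O(n^2)$ time into a strict anti-Robinson matrix with integer entries of size $O(n^3W)$, such that every optimal TSP-path for the new matrix is optimal for the old one.
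\end{observation}
\proof
By \eqref{eq:demi}, for every $j<n$ there is an integer $d_j$ with $|d_j|\le2W$ and
\[ c(\ell,j+1)-c(\ell,j)~\le~d_j~\le~c(i,j+1)-c(i,j)\qquad\text{for all } i<j \text{ and } \ell>j+1. \]
Put $h_j=d_1+\cdots+d_{j-1}$. Then $c'(i,j)=c(i,j)-h_i-h_j$ is an anti-Robinson matrix, and the lengths of all TSP-paths have changed by the same amount. The matrix $n^2c'(i,j)+|i-j|$ is strict, and its second term contributes less than $n^2$ to any path.
\qed

\medskip
Until the end of Section~\ref{sec:general} we assume that $C$ is a strict anti-Robinson matrix, and $\opt$ denotes the optimal length. Arithmetic on integers with $O(\log(nW))$ bits has unit cost. We use the following algorithm.

\begin{theorem}[Duan, Pettie \& Su \cite{DPS}]\label{th:dps}
In a graph with $n$ vertices, $m$ edges and integer weights of absolute value at most $N$, a minimum-weight perfect matching can be found in $O(m\sqrt n\log(nN))$ time.
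\end{theorem}

\section{Structural properties of optimal TSP-paths}\label{sec:structure}
The first four lemmas hold for every strict anti-Robinson matrix. Replacing two crossing edges $\{i,k\},\{j,\ell\}$ with $i<j<k<\ell$ by $\{i,j\},\{k,\ell\}$ is called \emph{uncrossing}. It strictly decreases the length.

\begin{lemma}[\cite{CDW}, Lemma~3.2]\label{le:forb}
In an optimal TSP-path, two arcs of the same direction never cross.
\end{lemma}
\proof
Uncrossing such arcs joins their two tails and their two heads. This reverses a subpath and gives a shorter TSP-path.
\qed

\medskip
Distinct arcs have distinct tails and distinct heads. So Lemma~\ref{le:forb} has the following consequence for two arcs $e,f$ of the same direction in an optimal TSP-path:
\begin{equation}\label{eq:inside}
\text{if one end of $f$ is interior to $e$, then so is the other.}
\end{equation}

\begin{lemma}[\cite{CDW}, Theorem~3.3 and Claims~5.1, 5.2]\label{le:parts}
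Let $1<s<t<n$. An optimal TSP-path visits $1$ before $n$, its $(1,n)$-subpath is increasing, and all cities of its $(s,1)$-subpath are smaller than all cities of its $(n,t)$-subpath. Hence it has at most one through edge, and such an edge lies on the $(1,n)$-subpath.
\end{lemma}
\proof
For $1<a<b<n$, the path cannot have two disjoint subpaths that run from $1$ to $b$ and from $a$ to $n$. Otherwise, view their increasing arcs as real intervals; these cover the range from $1$ to $n$. By Lemma~\ref{le:forb} the inclusion-maximal ones do not overlap, so consecutive maximal arcs share a city. They all belong to one of the two subpaths, which then contains both $1$ and $n$. This is a contradiction. In the same way there are no disjoint subpaths from $b$ to $1$ and from $n$ to $a$.

Each violation of the lemma produces such subpaths. If $n$ precedes $1$, take $a=s$ and $b=t$. If the $(1,n)$-subpath has a decreasing arc, call it $(b,a)$. If a city $b$ of the $(s,1)$-subpath exceeds a city $a$ of the $(n,t)$-subpath, use the subpaths from $b$ to $1$ and from $n$ to $a$. For the last statement, note that the $(s,1)$-subpath avoids $Z$ and the $(n,t)$-subpath avoids $A$.
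\qed

\begin{lemma}\label{le:short}
Let $e$ be a short edge of an optimal TSP-path.
\begin{itemize}
\item[(i)] Every city interior to $e$ is entered and left by arcs of the direction opposite to $e$.
\item[(ii)] If $g$ and $g+1$ are interior to $e$, then the path contains the rail of $g$.
\item[(iii)] No city is interior both to $e$ and to another short edge of the path.
\end{itemize}
\end{lemma}
\proof
For (i) we only use that no terminal is interior to $e$, so we may reverse the numbering or the path. Suppose that (i) fails. By \eqref{eq:inside} and these symmetries, we may assume that $e=(a,b)$ is increasing and that a later increasing arc $f$ has both ends in $I=[a+1,b-1]$.

Consider the last arc before $f$ that enters $I$. By \eqref{eq:inside} it is decreasing, so it starts in a city $y\ge b$. Let $Q$ be the maximal decreasing subpath starting in $y$, and let $v$ be its last city. The city $v$ is reached no later than the tail of $f$, and hence $v\in I$. The next arc is increasing and leads into $J=[v+1,b-1]$.

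From then on the path cannot leave $J$. An increasing arc starting in $J$ ends below $b$ by \eqref{eq:inside}. A decreasing arc starting in $J$ has its tail interior to an arc of $Q$, and so it ends above $v$ by \eqref{eq:inside}. Thus a terminal lies in $I$, which is impossible.

For (ii), the two arcs that join $g$ to a larger city and $g+1$ to a smaller city have the same direction by (i). They cross unless they are the rail. For (iii), two such edges have the same direction by (i), and one of them has an end interior to the other. This contradicts (i).
\qed

\medskip
We now relax connectivity. A \emph{cover} is a loopless multigraph on the cities in which the terminals have degree one and all other cities have degree two. It consists of a path between the terminals and possibly some cycles. An interval of cities is \emph{closed} if no edge has exactly one end in it.

\begin{definition}\label{de:adm}
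A cover is \emph{admissible} if it has no closed interval of the following two kinds:
\begin{itemize}
\item[(I)] a non-empty interval contained in $A$, $M$ or $Z$;
\item[(II)] an interval $[a,b]$ with $1<a\le s$ and $t\le b<n$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:cover}
An admissible cover has length at least $\opt$, with equality only if it is a TSP-path.
\end{lemma}
\proof
If edges of two different components cross, uncross them. At least one of the components is a cycle, so the two are merged. The length decreases strictly. Closed intervals are unions of components, so the cover remains admissible. It is therefore enough to show that an admissible cover without such crossings has no cycle.

Suppose that $Q$ is a cycle. It is connected and not crossed by other components. So for each edge outside $Q$, either all or none of the cities of $Q$ are interior to that edge. Hence $[q+1,q'-1]$ is closed whenever $q<q'$ are numerically consecutive cities of $Q$. It follows that $[\min Q,\max Q]$ is closed as well. If this interval contains no terminal, it is of kind (I). Otherwise some $[q+1,q'-1]$ contains a terminal. Being closed, it contains both terminals, and so it is of kind (II).
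\qed

\medskip
Next we simplify the short edges.

\begin{definition}\label{de:closure}
For $i<j$ in the same region, let $\tc(i,j)$ be the minimum of
\[ c(i,g_1+1)+c(g_1,g_2+1)+\cdots+c(g_r,j)-\rho_{g_1}-\cdots-\rho_{g_r} \]
over all \emph{chains} $i<g_1<\cdots<g_r<j-1$. The empty chain has value $c(i,j)$. For cities in different regions put $\tc(i,j)=c(i,j)$. The resulting symmetric matrix is $\tC$.
\end{definition}

The algorithm will never compute all of $\tC$. Rails have the same length in $C$ and $\tC$, and concatenating two chains gives
\begin{equation}\label{eq:concat}
\tc(i,j)+\rho_g~\le~\tc(i,g+1)+\tc(g,j)\qquad\text{for $i<g<j-1$ in one region.}
\end{equation}

\begin{lemma}\label{le:closure}
\begin{itemize}
\item[(i)] $\tC$ is a strict anti-Robinson matrix.
\item[(ii)] The optimal length for $\tC$ is $\opt$. An optimal TSP-path for $\tC$ can be converted into one for $C$ in $O(n^2)$ time.
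\item[(iii)] Some optimal TSP-path for $\tC$ has no two crossing short edges.
\end{itemize}
\end{lemma}
\proof
(i) Let $j\ge i+2$. By symmetry it suffices to show that $\tc(i,j-1)<\tc(i,j)$. For a long edge $\{i,j\}$ this follows from $\tc\le c$. For a short edge take an optimal chain. If $r=0$ or $g_r<j-2$, replace $j$ by $j-1$. Otherwise drop $g_r$, which removes the positive term $c(g_r,j)-\rho_{g_r}$.

(ii) Let $P$ be optimal for $\tC$. Its $\tC$-length is at most $\opt$. For each short edge $\{i,j\}$ of $P$ choose an optimal chain. Replace this edge and the rails of $g_1,\ldots,g_r$ by the edges $\{i,g_1+1\},\ldots,\{g_r,j\}$. By Lemma~\ref{le:short} these rails are present, and none is needed twice. We obtain a cover $H$ whose $C$-length equals the $\tC$-length of $P$.

Consecutive edges of a chain cross. So an interval that is closed in $H$ contains all or none of the cities of a chain, and it is closed in $P$ too. Hence $H$ is admissible, and Lemma~\ref{le:cover} shows that $H$ is a TSP-path of length $\opt$. An optimal chain is a shortest path in an acyclic digraph and can be found in $O((j-i)^2)$ time. By Lemma~\ref{le:short}(iii), these times add up to $O(n^2)$.

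(iii) Take an optimal path for $\tC$ with as many rails as possible, and suppose that two short edges cross. They have no common interior city, so they are $\{i,g+1\}$ and $\{g,j\}$ with $i<g<j-1$. By Lemma~\ref{le:forb} they have opposite directions. Replacing them by $\{i,j\}$ and the rail of $g$ therefore joins tail to tail and head to head. By \eqref{eq:concat} this yields an optimal TSP-path with one more rail.
\qed

\section{An exact relaxation of the Path-TSP}\label{sec:plans}
We describe covers by first laying all rails, then cutting some of them, and finally moving the loose ends and joining them by long edges.

A \emph{step} leads from a city $u$ to another city $v$ of the same region. If $u<v$, it is a \emph{right step}; it \emph{uses} the joint $v$, and its edge is $\{u,v+1\}$. If $u>v$, it is a \emph{left step}; it uses the joint $v-1$, and its edge is $\{v-1,u\}$. A step exists only if the index it uses is indeed a joint. Exchanging the rail of that joint for the edge of the step moves a loose end from $u$ to $v$. The \emph{price} of the step is
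\[ \tw(u,v)=\begin{cases}\tc(u,v+1)-\rho_v&\text{if }u<v,\\ \tc(v-1,u)-\rho_{v-1}&\text{if }u>v.\end{cases} \]
By Lemma~\ref{le:closure}(i), prices are positive and decrease when $u$ moves towards $v$. We put $\tw(u,u)=0$. Let $w(u,v)$ be defined in the same way with $c$ instead of $\tc$. By Definition~\ref{de:closure}, $\tw(u,v)$ is the minimum total $w$-weight of a monotone sequence of steps from $u$ to $v$.

Every non-terminal city $v$ has two \emph{ports} $L_v$ and $R_v$, and every terminal has one port. Cutting a set of joints divides $A$, $M$ and $Z$ into intervals, which we call \emph{pieces}. The \emph{sources} are the ports $L_a$ and $R_b$ of all pieces $[a,b]$, together with the ports of the terminals.

\begin{definition}\label{de:plan}
A \emph{plan} consists of
\begin{itemize}
\item a set of \emph{cut} joints;
\item for every source a \emph{walk}, which is a possibly empty sequence of consecutive steps that starts in the city of the source;
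\item a partition of the sources into pairs, where paired sources lie in different regions.
\end{itemize}
No step may use a cut joint. Every other joint may be used by at most one right step and by at most one left step. The \emph{link} of two paired sources is the long edge between the last cities of their walks. The \emph{cost} of the plan is the sum of $\rho_g$ over all uncut joints, plus the prices of all steps, plus the lengths of all links.

A plan is \emph{anchored} if at most one link is a through edge, or if at least one of the sources $L_1$ and $R_n$ has a link that is not a through edge.
\end{definition}

If $s=1$ or $t=n$, there are no through edges and every plan is anchored.

Suppose that no joint is used twice. Then the links, the edges of the steps, and the rails of the joints that are neither cut nor used form a cover. Indeed, every source contributes one to the degree of its city, and every uncut joint $g$ contributes one to the degrees of $g$ and of $g+1$. The $\tC$-length of this cover is the cost of the plan.

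If a joint is used twice, its rail is removed twice and the plan describes no multigraph. We admit such plans because the matching problem will admit them. The next lemma shows that they do no harm.

\begin{lemma}\label{le:sound}
Every anchored plan costs at least $\opt$. If it costs exactly $\opt$, then it uses no joint twice and its cover is an optimal TSP-path for $\tC$.
\end{lemma}
\proof
It suffices to consider an anchored plan of minimum cost.

Let $v_0,\ldots,v_r$ be the cities of a walk whose link leads to the right, and let $u\ge v_0$ lie in the same region. The \emph{shortcut from $u$} is the walk that starts in $u$ and steps to those $v_i$ that exceed $u$ and all of $v_0,\ldots,v_{i-1}$. In the old walk, such a city $v_i$ was reached by a right step from a city that is not larger than its new predecessor. So the new step uses the same joint in the same direction, at no higher price. The shortcut ends in a city that is at least $v_r$, so it can take over the link at no higher length. Thus the shortcut is strictly cheaper whenever it omits a step. Links that lead to the left are treated symmetrically.

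Taking $u=v_0$ shows that every walk of our plan moves monotonically in the direction of its link. Now suppose that a joint $g$ is used by a right step of a walk starting in $u$, and by a left step of a walk starting in $u'$. Then $u<g<g+1<u'$. The two links lead in opposite directions, so both walks lie in $M$. Give the source at $u'$ the shortcut of the first walk from $u'$, together with its partner. Give the source at $u$ the shortcut of the second walk from $u$, together with its partner. Both steps using $g$ are omitted, and the plan remains anchored. This contradicts minimality. So no joint is used twice, and the plan has a cover $H$.

By Lemma~\ref{le:cover}, applied to $\tC$, and Lemma~\ref{le:closure}(ii), it remains to show that $H$ is admissible. Suppose that $[a,b]$ is a closed interval of kind (I). Then some walk visits $a$. Indeed, if $L_a$ is not a source, then $a-1$ is an uncut joint. Its rail, or the edge of a right step using it, would leave $[a,b]$. So it is used by a left step, which arrives in $a$. The edges of all later steps of this walk lie in $[a,b]$, and hence the walk ends in $[a,b]$. Its link leaves the region, which is a contradiction.

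Suppose that $[a,b]$ is a closed interval of kind (II). Then all edges leaving $[1,a-1]$ are through edges. The walk of $L_1$ stays in $[1,a-1]$, so its link is one of them. Likewise the link of $R_n$ is a through edge. All cities of $[1,a-1]$ have degree two, so an even number of edges leave this interval. Hence there are at least two through edges, and the plan is not anchored.
\qed

\medskip
For the converse we only need plans of a special form. A plan is \emph{simple} if
\begin{itemize}
\item every walk has at most one step, no joint is used twice, and no city is interior to the edges of two steps;
\item every step in $A$ starts at the left source of a piece, every step in $Z$ starts at the right source of a piece, and in both cases the edge of the step lies within that piece.
\end{itemize}

\begin{lemma}\label{le:complete}
There is a simple plan whose cover is an optimal TSP-path for $\tC$.
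\end{lemma}
\proof
Let $P$ be as in Lemma~\ref{le:closure}(iii), and let $\{a,b\}$ be a short edge of $P$ with $b\ge a+2$. By Lemma~\ref{le:short}, $P$ contains the rails between $a+1$ and $b-1$, an edge $e^-$ from $a+1$ to a smaller city, and an edge $e^+$ from $b-1$ to a larger city. Each of $e^-$ and $e^+$ is either a rail, or it crosses $\{a,b\}$ and is therefore long. They are not both rails, as $P$ has no cycle. If $e^+$ is long, regard $\{a,b\}$ as the edge of the right step from $a$ to $b-1$, followed by the link $e^+$. Otherwise regard it as the edge of the left step from $b$ to $a+1$, followed by the link $e^-$.

By Lemma~\ref{le:short}(iii), no city is interior to two of these edges. In particular, two steps of the same direction use different joints. A right step and a left step using the same joint would have crossing edges. So no joint is used twice.

Cut all joints that are not used and whose rail is not in $P$. Every uncut joint $g$ accounts for one edge leading from $g$ to the right and for one edge leading from $g+1$ to the left. These are its rail, or else the edge of its step and the subsequent link. At each city, the remaining ends of edges are therefore as many as the sources, and we assign them to the sources. Each of them is the start of a step or an end of a long edge. This defines a plan with cover $P$ whose walks have at most one step.

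In $A$ the edge $e^-$ cannot be long. So the step is a right step and the joints $a,\ldots,b-1$ are uncut. The step must then start at the source $L_a$, and its edge lies in the piece of $a$. In $Z$ the edge $e^+$ cannot be long, and the argument is symmetric.
\qed

\section{Reduction to perfect matching: the case $s=1$}\label{sec:s1}
We define a weighted graph $G$ for arbitrary $s<t$. Its vertices are the ports and some auxiliary vertices.

\begin{itemize}
\item \emph{Links.} For cities $u,v$ in different regions, every port of $u$ is joined to every port of $v$ with weight $c(u,v)$.
\item \emph{Joints.} For every joint $g$ there are two vertices $\alpha_g,\beta_g$ and three edges $R_g\alpha_g$, $\alpha_g\beta_g$, $\beta_gL_{g+1}$ of weights $0$, $-\rho_g$, $0$.
\item \emph{Right relays.} For every joint $v$ in $A$ or $M$ there are two vertices $p_v,p'_v$ and edges $p_vp'_v$ and $p'_v\alpha_v$ of weight $0$. For every city $u<v$ of the same region, $p_v$ is joined with weight $w(u,v)$ to $p'_u$, to $L_u$, and, only in the region $M$, also to $R_u$.
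\item \emph{Left relays.} For every joint $v-1$ in $M$ or $Z$ there are two vertices $q_v,q'_v$ and edges $q_vq'_v$ and $q'_v\beta_{v-1}$ of weight $0$. For every city $u>v$ of the same region, $q_v$ is joined with weight $w(u,v)$ to $q'_u$, to $R_u$, and, only in the region $M$, also to $L_u$.
\end{itemize}
The graph has at most $8n$ vertices and is built in $O(n^2)$ time. The \emph{value} of a perfect matching is its weight plus the sum of $\rho_g$ over all joints.

\begin{lemma}\label{le:graph}
\begin{itemize}
\item[(i)] Every perfect matching of $G$ yields, in $O(n)$ time, a plan whose cost is at most the value of the matching.
\item[(ii)] Every simple plan arises in this way from a perfect matching whose value equals the cost of the plan.
\end{itemize}
\end{lemma}
\proof
(i) Cut the joints $g$ for which $\alpha_g\beta_g$ is in the matching. If $p_v$ is not matched to $p'_v$, then $p_v$ is matched to a port or to an earlier relay, and $p'_v$ is matched to $\alpha_v$ or to a later relay. The relays of this kind thus form disjoint monotone routes, each leading from a port of some city $u$ to some $\alpha_v$. Such a route has weight at least $\tw(u,v)$, and we read it as the right step from $u$ to $v$. The joint $v$ is then uncut, and $R_v$ is not matched to $\alpha_v$. We say that the step \emph{releases} $R_v$. In the same way, a route to $\beta_{v-1}$ is a left step that releases $L_v$. Each joint is used at most once in each direction.

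The ports that are not matched along an edge $R_g\alpha_g$ or $\beta_gL_{g+1}$ are exactly the sources and the released ports. Each of them either starts a route or is matched to a port of another region. Following the routes from the sources therefore gives the walks and the links of a plan. The remaining routes form closed circuits. They have positive weight and are discarded.

(ii) Route each step along a monotone sequence of total $w$-weight equal to its price. All relays on this route belong to cities interior to the edge of the step, so different routes are disjoint. Match the ports at the ends of each link, and match $\alpha_g\beta_g$ for each cut joint. Finally match every remaining $\alpha_g$ to $R_g$, every remaining $\beta_g$ to $L_{g+1}$, and the two vertices of every unused relay to each other.
\qed

\begin{theorem}\label{th:s1}
If $s=1$ or $t=n$, then a minimum-weight perfect matching of $G$ has value $\opt$, and it yields an optimal TSP-path in $O(n^2)$ time.
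\end{theorem}
\proof
By Lemmas~\ref{le:complete} and~\ref{le:graph}(ii), the value is at most $\opt$. All plans are anchored. So Lemmas~\ref{le:graph}(i) and~\ref{le:sound} show that the value is $\opt$ and provide an optimal TSP-path for $\tC$. Lemma~\ref{le:closure}(ii) converts it into one for $C$.
\qed

\section{Reduction to perfect matching: arbitrary end cities}\label{sec:general}
Now let $1<s<t<n$. A perfect matching of $G$ may describe a subtour that surrounds both terminals, so we have to force the plan to be anchored. We do this with three families of modified graphs. The prices $\tw(1,x)$ and $\tw(n,y)$, for all $x$ and $y$, are obtained in $O(n^2)$ time from two shortest path computations in acyclic digraphs.

\paragraph{Graphs that anchor city $1$.}
Let $\Gamma\subseteq A$. The graph $G_\Gamma$ results from $G$ as follows. Delete all edges between $L_1$ and relays. Instead, join $L_1$ to $\alpha_x$ with weight $\tw(1,x)$ for every $x\in[2,s-2]\setminus\Gamma$. Then delete all through edges at $L_1$ and at the ports of cities in $A\setminus\Gamma$.

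We read an edge $L_1\alpha_x$ as a route from $L_1$, so that Lemma~\ref{le:graph}(i) remains valid. In $A$ the ports $R_x$ are not adjacent to relays. Hence the link of $L_1$ starts at $L_1$ itself or at a port $R_x$ with $x\notin\Gamma$. It is not a through edge, and the plan is anchored.

We use the $2\lceil\log_2n\rceil$ sets $\Gamma$ that consist of all $v\in A$ for which a given binary digit of $v-1$ has a given value. Every city of $A$ lies in one of these sets and is missed by another. For distinct $u,x\in A$, one of the sets contains $u$ but not $x$.

\paragraph{Graphs that anchor city $n$.}
These are the $2\lceil\log_2n\rceil$ graphs defined symmetrically, with $R_n$, $Z$ and the left relays in place of $L_1$, $A$ and the right relays.

\paragraph{Graphs with a single through edge.}
For $x\in[1,s-2]$ and $y\in[t+2,n]$ put
\[ \Phi(x,y)=\tw(1,x)+c(x,y)+\tw(n,y). \]
Let $G_{x,y}$ result from $G$ by deleting all through edges except one. The remaining edge joins $R_x$ (or $L_1$ if $x=1$) to $L_y$ (or $R_n$ if $y=n$). Every plan obtained from $G_{x,y}$ is anchored.

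Order the pairs $(x,y)$ by increasing $\Phi$, breaking ties lexicographically. We define up to five \emph{candidates}, omitting those that do not exist:
\begin{itemize}
\item the first pair $(x_1,y_1)$;
\item the first pair $(x_2,y_2)$ with $x\ne x_1$, and the first pair with $x\neq x_1$ and $y\ne y_2$;
\item the first pair $(x_3,y_3)$ with $y\ne y_1$, and the first pair with $x\neq x_3$ and $y\ne y_1$.
\end{itemize}
They are found by five scans in $O(n^2)$ time. For any cities $\gamma$ and $\gamma'$, the first pair with $x\ne\gamma$ and $y\ne\gamma'$, if there is one, is a candidate. We use the graphs $G_{x,y}$ of the candidates.

\medskip
We show that one of these graphs has a perfect matching of value at most $\opt$. Fix a plan as in Lemma~\ref{le:complete}, and let $P$ be its cover. By Lemma~\ref{le:parts}, at most one link is a through edge. If $\{1\}$ is a piece, then its two sources have empty walks and can be interchanged. In this case we arrange that the link of $L_1$ is not a through edge. We do the same for $R_n$ if $\{n\}$ is a piece.

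\begin{claim}\label{cl:one}
If the link of $L_1$ is not a through edge, then some graph that anchors city $1$ has a perfect matching of value $\opt$. The same holds for $R_n$ and city $n$.
\end{claim}
\proof
If there is a through edge, we need its end $u\in A$ to lie in $\Gamma$. If $L_1$ makes a step, to a city $x$, we need $x\notin\Gamma$. No other walk of a simple plan ends in $x$, so $u\ne x$. One of our sets $\Gamma$ therefore meets both requirements. Take the matching of Lemma~\ref{le:graph}(ii), with the edge $L_1\alpha_x$ serving as the route of $L_1$ if there is one.
\qed

\medskip
In the remaining case, $L_1$ and $R_n$ are paired with each other. Let their link be $\{x_0,y_0\}$, and let their pieces be $[1,\gamma]$ and $[\gamma',n]$. Then $x_0<\gamma$ and $y_0>\gamma'$. The $(1,n)$-subpath of $P$ is increasing and contains $\{x_0,y_0\}$, so it avoids $[s,t]$.

\begin{claim}\label{cl:two}
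Let $(x,y)$ be a pair with $x\ne\gamma$ and $y\ne\gamma'$. If $x>\gamma$ or $y<\gamma'$, then $\Phi(x,y)>\Phi(x_0,y_0)$.
\end{claim}
\proof
All lengths refer to $\tC$. To \emph{undo} a step means to replace its edge by the rail of the joint it uses. Delete $\{x_0,y_0\}$ from $P$, and undo the steps of $L_1$ and $R_n$, if any. The remaining graph has length $\opt-\Phi(x_0,y_0)$, and the cities $1$ and $n$ each lack one edge. We move the first defect from $1$ to a city $\hat x\ge x$.

If $x<\gamma$, we carry out the step from $1$ to $x$ (nothing if $x=1$) and put $\hat x=x$. This adds $\tw(1,x)$ to the length.

If $x>\gamma$, then $L_{\gamma+1}$ is a source in $A$. Let its walk end in $v$, and let its link be $\{v,z\}$. This is not a through edge, so $z\in[s,t]$. Delete this link, undo the step of $L_{\gamma+1}$ if there is one, add the edge $\{1,\gamma+1\}$, and put $\hat x=z$. The first two operations save
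\[ \tw(\gamma+1,v)+c(v,z)~\ge~\rho_x. \]
For $v\le x$ this inequality holds because $c(v,z)\ge\rho_x$. For $v>x$ it holds because $\tc(\gamma+1,v+1)\ge\rho_x$ and $c(v,z)\ge\rho_v$. As $\tc(1,\gamma+1)<\tc(1,x+1)$, the length grows by strictly less than $\tc(1,x+1)-\rho_x=\tw(1,x)$.

Symmetrically we move the second defect from $n$ to a city $\hat y\le y$. Here $\hat y=y$ if $y>\gamma'$, and $\hat y$ is a city $z'\in[s,t]$ otherwise. By Lemma~\ref{le:parts}, $z$ lies on the $(s,1)$-subpath and $z'$ on the $(n,t)$-subpath of $P$. Thus $x\le\hat x<\hat y\le y$ in all cases. Adding the edge $\{\hat x,\hat y\}$ gives a cover $H$ of length strictly less than $\opt-\Phi(x_0,y_0)+\Phi(x,y)$. By Lemma~\ref{le:cover}, the claim follows once we know that $H$ is admissible.

In $H$, city $1$ is connected to $\gamma$, and the link of $R_\gamma$ still leads into $[s,t]$. This excludes closed intervals of kind (II).

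For kind (I) it suffices that every connected component of the short edges within $A$, $M$ or $Z$ is incident to a long edge. Each piece of $A$ is still connected by short edges and keeps the link of its right source. The same holds in $Z$ with the left source. In $M$, every such component of $P$ is a subpath with two incident long edges. The cities $z$ and $z'$ do not lie in the same component, so each component has lost at most one long edge.
\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{th:main}.}\ \
We first apply Observation~\ref{ob:strict}. The cases $s=1$ and $t=n$ are settled by Theorem~\ref{th:s1}, so let $1<s<t<n$.

Suppose that Claim~\ref{cl:one} does not apply. Let $(x,y)$ be the first pair with $x\ne\gamma$ and $y\ne\gamma'$. It is a candidate, and $\Phi(x,y)\le\Phi(x_0,y_0)$. By Claim~\ref{cl:two} we have $x<\gamma$ and $y>\gamma'$. Change the plan so that the walks of $L_1$ and $R_n$ lead to $x$ and $y$ in at most one step. No other step enters their pieces, so the plan remains simple, and it costs at most $\opt$. Its matching from Lemma~\ref{le:graph}(ii) lies in $G_{x,y}$.

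So in every case one of our at most $4\lceil\log_2n\rceil+5$ graphs has a perfect matching of value at most $\opt$. Every perfect matching of any of these graphs yields an anchored plan. By Lemmas~\ref{le:graph}(i), \ref{le:sound} and~\ref{le:closure}(ii), the best matching over all the graphs yields an optimal TSP-path in $O(n^2)$ time.

Each graph is built in $O(n^2)$ time, and its weights have size $O(n^3W)$. A graph without a perfect matching is recognized by adding the missing edges with a sufficiently large weight of size $O(n^4W)$. Theorem~\ref{th:dps} now gives the running time.
\qed

\section{Tours through three prescribed edges}\label{sec:three}
Theorem~\ref{th:main} concerns tours through one prescribed edge. With three prescribed edges, the triangle problem can be encoded directly.

\begin{theorem}\label{th:three}
Consider a complete tripartite graph with parts of size $m\ge2$ and integer edge weights between $0$ and $D\ge1$. In $O(m^2)$ time one can construct a Demidenko matrix on $6m$ cities with integer entries of size $O(Dm^2)$, and three edges, such that every shortest tour through these edges determines a minimum-weight triangle.
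\end{theorem}
\proof
Let the parts be $[1,m]$, $[m+1,2m]$ and $[2m+1,3m]$, and denote the weights by $\omega$. Vertex $q$ is represented by the \emph{twin} cities $2q-1$ and $2q$. The parts thus give three \emph{zones} of $2m$ consecutive cities. In each zone we prescribe the edge between the first and the last city.

Put $B=100Dm^2$. The twins of $q$ have distance $B-2Dq$ in the first zone, $B$ in the second zone, and $B+2Dq$ in the third zone. Other consecutive cities of a zone have distance $0$, and all remaining distances within a zone are $2B$. If $q<q'$ lie in different parts, then a twin of $q$ and a twin of $q'$ have distance
\[ 3B+D(q'-q)+\omega(q,q'). \]
Since $0\le\omega\le D$, this is an anti-Robinson matrix and hence a Demidenko matrix.

Round all distances to the nearest multiple of $B$. This changes the length of a tour by at most $6m\cdot6Dm<B/2$, so a shortest feasible tour also has minimum rounded length. Suppose that a feasible tour splits zone $i$ into $r_i\ge1$ paths. Within this zone it has $2m-1-r_i$ edges besides the prescribed one, and at most $m-1$ of them have length $0$. It also has $r_1+r_2+r_3$ edges between different zones. Apart from the prescribed edges, its rounded length is therefore at least
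\[ B\sum_{i=1}^3(m-r_i)+3B\sum_{i=1}^3r_i~\ge~(3m+6)B. \]
Equality holds exactly if the tour joins all consecutive cities of each zone except for one pair of twins, and has one edge between any two zones.

Such tours exist for every choice of vertices $i<j<k$ from the three parts whose twins are left unjoined. The three omitted edges have total length $3B+2D(k-i)$. The three edges between the zones have total length $9B+2D(k-i)+\omega(i,j)+\omega(j,k)+\omega(i,k)$. So the length of the tour is a constant plus the weight of the triangle $ijk$.
\qed

\medskip
Consequently, if the time bound of Theorem~\ref{th:main} held for three prescribed edges, then it would hold for minimum-weight triangles with arbitrary integer weights.

\section{Final remarks}\label{sec:final}
The Path-TSP on integer Demidenko matrices is no harder than $O(\log n)$ weighted matching problems on $O(n)$ vertices. Our reduction takes $O(n^2\log n)$ time, so any faster matching algorithm for dense graphs carries over. We have not reached the quadratic bound asked for in \cite{CDW}, and our running time depends logarithmically on the size of the distances. We do not know whether a single matching problem suffices for arbitrary $s$ and $t$.

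Theorems~\ref{th:main} and~\ref{th:three} leave open the case of two prescribed edges. It would be interesting to know whether this case also reduces to matching, or whether it already contains the triangle problem.

\end{document}
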